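\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pinv}{\mathrm{pinv}}
\newcommand{\Risk}{\mathrm{Risk}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\title{Relevance-Based Embeddings under Heavy Tails:\\
A Fourth-Moment Threshold for the CUR Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relevance-based embeddings approximate an expensive ranker from its scores on $m$ support items and $n$ support queries. Shevkunov, Ploskonosov, and Prokhorenkova proved that their linear version, the regularized CUR approximation, can be made arbitrarily accurate in $L_2$ when the scores have a finite fourth moment. We determine how far this guarantee can be improved. Suppose that the support elements are sampled independently, the embeddings are learned from the resulting $m\times n$ block of scores, and the ranker has rank at most $d\le\min(m,n)$ and $L_p$ norm at most one, $2\le p\le\infty$. Then the minimax value of the squared expected $L_2$ error is of order $(d/\min(m,n))^{1-2/p}$, and it is attained by clipping the scores before applying CUR. For linear embeddings, it has the additional term $\min\{1,\sqrt d\,(mn)^{1/p-1/2}\}$. Hence linear embeddings are optimal up to a constant, for all $m,n,d$, exactly when $p\ge4$. We also give a necessary and sufficient condition on a deterministic regularization schedule for CUR to converge on all of $L_p$. Such schedules exist if and only if $p>2$. For $p=2$, no method that makes finitely many ranker calls and returns positively homogeneous embedding maps converges for every ranker, while clipped CUR does.
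\end{abstract}

\section{Introduction}

Search engines and recommender systems score an item $i\in I$ against a query $q\in Q$ with a relevance function $R(i,q)$. A good ranker is too slow to be run on the whole catalog, so candidates are first retrieved with a dot-product approximation of $R$. Such an approximation can be built from the ranker itself. One fixes $m$ support items and $n$ support queries, represents a query by its scores on the former, and represents an item by its scores on the latter. \citet{yadav} combine the two score vectors through the CUR decomposition, which is linear in each of them. \citet{rbe} allow nonlinear maps of the score vectors and call the results \emph{relevance-based embeddings} (RBE).

For independently sampled support elements, \citet[Theorem~3.1]{rbe} show that a regularized CUR approximation can be brought arbitrarily close to $R$ in $L_2$, assuming that $R^4$ is integrable. They leave the convergence rate open. Their theorem raises two further questions. Why should a guarantee in $L_2$ need four moments? And how should the regularization be chosen when $R$ is unknown? Moment conditions are relevant here because rankers often predict unbounded quantities, such as the time spent on an item.

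In this paper, we answer these questions with matching upper and lower bounds. Convergence survives under any moment of order $p>2$. Nevertheless, the fourth moment is a true threshold: it is the weakest moment condition under which linear embeddings are minimax optimal. Consider rankers of rank at most $d$ in the unit ball of $L_p$, and embeddings learned from the $m\times n$ block of support scores. For every $p>2$, a block of order $d^2$ scores is necessary and sufficient to reach a small fixed error, and entrywise clipping is the only nonlinearity needed. For $2<p<4$, linear embeddings need a block of order $d^{p/(p-2)}$, however they are fitted to it. With three moments, for example, the two sizes are $d^2$ and $d^3$.

We then describe all deterministic choices of the regularization parameter for which CUR converges on the whole of $L_p$. The admissible range shrinks as $p$ decreases and becomes empty at $p=2$. At this endpoint, the obstruction extends to adaptive support selection, to data-dependent regularization, and to ReLU networks without biases, provided that only finitely many ranker calls are used.

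\section{Related Work}

The \textbf{CUR, or skeleton, approximation} represents a matrix by some of its rows and columns \citep{gtz}. Sampling rows according to their squared norms gives additive guarantees in the Frobenius norm \citep{fkv}, and more elaborate selection gives optimal relative guarantees \citep{bw}. These methods use information about the entire matrix. For uniform sampling, \citet{cd} bound the spectral error of a regularized skeleton under an incoherence assumption, and they stress that regularization is essential. Their bound contains a product of two residuals divided by the regularization level, and a term of this shape is central to our analysis too. Recent work treats indefinite Nystr\"om approximation \citep{chen} and local perturbations of CUR \citep{huang}. We assume neither incoherence nor a spectral gap, and our main lower bound covers every core computed from the sampled block.

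In \textbf{distribution-free regression}, it is known that a learner restricted to linear predictors can fail where truncated least squares succeeds \citep{gkkw,shamir,mvz}. The failure is caused by rare, large covariates that are absent from the sample, and we borrow this mechanism. In our setting, covariates and responses obey a common moment bound. The loss comes from the meeting of a rare item with a rare query, and this produces a threshold in $p$. Clipping heavy-tailed data is also an established tool in low-rank recovery \citep{fwz}. Our upper bounds use the principle that the \textbf{lower tail of a sample covariance} is well behaved under weak assumptions \citep{oliveira}, which we implement with the matrix Laplace transform of \citet{tropp}.

The closest work is that of \citet{rbe}. Besides the $L_2$ theorem discussed above, they prove that neural RBE uniformly approximate every continuous ranker on compact spaces. Both theorems are qualitative, and neither shows that nonlinear maps are needed. To our knowledge, the minimax rates and the convergence criterion below are new.

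\section{Limits of Linear Relevance-Based Embeddings}

\subsection{Preliminaries}

Let $I$ and $Q$ be probability spaces, and let $R:I\times Q\to\R$ be measurable and square integrable. The norm of $L_p(I\times Q)$ is $\|\cdot\|_p$, and we put $1/\infty=0$. A function has \emph{rank at most $d$} if it equals $\sum_{j\le d}g_j(i)h_j(q)$, that is, if it is a dual encoder of dimension $d$. Let $e_d(R)$ be the squared $L_2$ distance from $R$ to the set of such functions. The symbols $\lesssim$ and $\asymp$ hide absolute constants, which do not depend on $p$.

Unless stated otherwise, the support items $S_I=(i_1,\dots,i_m)$ and the support queries $S_Q=(q_1,\dots,q_n)$ are sampled independently from $I$ and $Q$. We write $\ell=\min(m,n)$. The \emph{support block} is $A=R(S_I,S_Q)\in\R^{m\times n}$. The \emph{relevance vectors} are the row $R(i,S_Q)\in\R^n$ and the column $R(S_I,q)\in\R^m$.

A \emph{rule} observes $S_I$, $S_Q$, and $A$, may use private randomness, and returns measurable maps $f_I,f_Q$ into a Euclidean space of any dimension. Its prediction and its risk are
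\[
\tilde R(i,q)=\big\langle f_I(R(i,S_Q)),\,f_Q(R(S_I,q))\big\rangle,
\qquad
\Risk(R)=\big(\E\|\tilde R-R\|_2\big)^2 .
\]
The maps may ignore coordinates. Thus a method that is trained on $m$ random items and $n$ random queries, and keeps only some of them as supports, is also a rule.

A rule is \emph{linear} if $\tilde R(i,q)=R(i,S_Q)\,U\,R(S_I,q)$, where the \emph{core} $U\in\R^{n\times m}$ may depend on the observations in any way. Following \citet{rbe}, CUR$_\lambda$ is the linear rule with the core
\[
\pinv_\lambda(A)=(A^TA+\lambda\,\Id)^{-1}A^T .
\]
For $\lambda=0$, we take the limit $\lambda\downarrow0$, which is the pseudo-inverse used by \citet{yadav}. Finally, \emph{clipped CUR with parameter $b>0$} replaces every score $u$ by $\max(-\sqrt b,\min(u,\sqrt b))$, both in $A$ and in the relevance vectors, and then applies CUR$_\lambda$ with $\lambda=b\sqrt{mn}$.

\subsection{Optimal Rates}

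For $2\le p\le\infty$ and an integer $1\le d\le\ell$, put
\[
\rho=(d/\ell)^{1-2/p},\qquad \gamma=\sqrt d\,(mn)^{1/p-1/2}.
\]
We first compare CUR and clipped CUR with the best dual encoder of dimension $d$. The ranker itself may have any rank. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $2\le p\le\infty$, $1\le d\le\ell$, and $\|R\|_p\le1$. Put $b=(\ell/d)^{2/p}$.
\begin{enumerate}
\item[(a)] Let $\lambda=b\sqrt{mn}$ if $p\ge4$, and $\lambda=(mn)^{1/2+1/p}/\sqrt d$ if $p<4$. Then CUR$_\lambda$ has $\Risk(R)\lesssim e_d(R)+\rho+\gamma$.
\item[(b)] Clipped CUR with parameter $b$ has $\Risk(R)\lesssim e_d(R)+\rho$.
\end{enumerate}
\end{theorem}

Our main result shows that the terms $\rho$ and $\gamma$ are both unavoidable (see Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
Let $I=Q=[0,1]$ with Lebesgue measure, $2\le p\le\infty$, and $1\le d\le\ell$. Let $\mathcal R_{p,d}$ be the set of rankers of rank at most $d$ with $\|R\|_p\le1$. Then
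\[
\inf_{\text{all rules}}\ \sup_{R\in\mathcal R_{p,d}}\Risk(R)\asymp\rho,
\qquad
\inf_{\text{linear rules}}\ \sup_{R\in\mathcal R_{p,d}}\Risk(R)\asymp\min\{1,\rho+\gamma\}.
\]
\end{theorem}

If $p\ge4$, then $\gamma\le\sqrt d\,\ell^{2/p-1}\le\rho$. In this range, no rule improves on the worst-case risk of CUR by more than a constant factor. If $p<4$ and $m=n$, the ratio $\gamma/\rho=d^{2/p-1/2}$ is unbounded. The gap can also be expressed through the number $mn$ of ranker calls that form the support block.

\begin{corollary}\label{cor:calls}
Fix $2<p<\infty$ and a sufficiently small $\varepsilon>0$. The least value of $mn$ for which some rule has risk at most $\varepsilon$ on $\mathcal R_{p,d}$ is $\Theta(d^2)$. For linear rules, it is $\Theta(d^{\max\{2,\,p/(p-2)\}})$. Here the constants depend on $p$ and $\varepsilon$.
\end{corollary}

Let us explain the origin of $\gamma$. A group of items of probability about $1/m$ can be absent from the sample and still have scores of size $m^{1/p}$. Similarly, a group of queries can hide scores of size $n^{1/p}$. Suppose that the visible scores form a $d\times d$ Hadamard matrix with entries $\pm\sigma$. A core that does not invert this matrix has squared error of order $\sigma^2$. A core that inverts it predicts a value of size $(mn)^{1/p}\sqrt d/\sigma$ for suitably aligned hidden groups, at a cost of order $\gamma^2/\sigma^2$. The two costs are equal when $\sigma^2=\gamma$.

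\subsection{Choosing the Regularization}

In Theorem~\ref{thm:lower}, the hard ranker depends on the sample size. We now fix the ranker and let the sample grow. A \emph{schedule} is a deterministic sequence $(m_\nu,n_\nu,\lambda_\nu)$ with $\min(m_\nu,n_\nu)\to\infty$ and $\lambda_\nu\ge0$. It is \emph{consistent on $L_p$} if the $L_2$ error of CUR$_{\lambda_\nu}$ tends to zero in probability for all $I$, $Q$, and $R\in L_p(I\times Q)$. Define
\[
\Lambda_p(m,n)=
\begin{cases}
(mn)^{2/p}, & 2\le p\le4,\\
(mn)^{2/p}\,\ell^{\,1-4/p}, & 4\le p\le\infty .
\end{cases}
\]
The following criterion is proved in Appendix~\ref{app:window}.

\begin{theorem}\label{thm:window}
Let $2\le p\le\infty$. A schedule is consistent on $L_p$ if and only if
\[
\frac{\lambda_\nu}{m_\nu n_\nu}\to0
\qquad\text{and}\qquad
\liminf_{\nu\to\infty}\frac{\lambda_\nu}{\Lambda_p(m_\nu,n_\nu)}>0 .
\]
If the second condition fails, there is a ranker $R\in L_p([0,1]^2)$, continuous when $p=\infty$, whose error tends to infinity in probability along a subsequence.
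\end{theorem}

\begin{table}[h]
\centering
\caption{Schedules for which CUR$_\lambda$ converges for every ranker in the class.}
\label{tab:window}
\vspace{4pt}
\begin{tabular}{ll}
\toprule
Class & Necessary and sufficient condition\\
\midrule
$L_\infty$ & $\lambda=\Omega(\min(m,n))$ and $\lambda=o(mn)$\\
$L_4$ & $\lambda=\Omega(\sqrt{mn})$ and $\lambda=o(mn)$\\
$L_p$, $2<p<4$ & $\lambda=\Omega((mn)^{2/p})$ and $\lambda=o(mn)$\\
$L_2$ & no schedule is consistent\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:window} lists the main cases. The fourth moment is again critical. For $m=n$, the lower end of the range is $n$ for every $p\ge4$, and it rises to $n^{4/p}$ for $p<4$.

With $\pinv_\lambda$ defined as above, a consistent schedule must have $\lambda_\nu\to\infty$, even for continuous rankers and however much $n$ exceeds $m$. This does not contradict the ``small $\lambda$'' of \citet{rbe}. Their proof averages the Gram matrix over the support queries, which rescales $\lambda$ by $n$, and it chooses the sample sizes depending on $R$.

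\subsection{Square-Integrable Rankers}

One could hope to reach $p=2$ by tuning $\lambda$ on validation data, selecting the supports, or training the core. To cover all these options, call a \emph{procedure} any randomized algorithm that accesses $R:[0,1]^2\to\R$ only through calls at points of its choice. The calls may be adaptive. After an almost surely finite number of them, the procedure returns finite support sets and maps $f_I,f_Q$. It is \emph{homogeneous} if both maps always satisfy $f(tx)=tf(x)$ for $t>0$. Linear maps and ReLU networks without biases have this property.

\begin{theorem}\label{thm:endpoint}
For every sequence of homogeneous procedures, there is a ranker $R\in L_2([0,1]^2)$ for which the $L_2$ error does not tend to zero in probability. In contrast, if $b\to\infty$ and $b/\ell\to0$, then clipped CUR with parameter $b$ has $\Risk(R)\to0$ for every $R\in L_2(I\times Q)$.
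\end{theorem}

The proof is in Appendix~\ref{app:endpoint}.

\subsection{Practical Considerations}

\paragraph{Bounded scores} If $|R|\le1$, the choice $\lambda=\sqrt{mn}$ in Theorem~\ref{thm:upper} does not depend on $d$. It gives $\Risk(R)\lesssim\min_{1\le d\le\ell}\,(e_d(R)+d/\ell)$ without tuning.

\paragraph{Cost of clipping} Clipping needs no additional ranker calls and preserves the dot-product form of the prediction. It can be computed by one ReLU layer with biases, since the clipped value of $u$ is $(u+\sqrt b)_+-(u-\sqrt b)_+-\sqrt b$.

\section{Conclusion \& Future Research}

We have found the role of the moment assumption in the $L_2$ theory of relevance-based embeddings with random supports. With at least four moments, regularized CUR is minimax optimal among rules trained on the support block. Between two and four moments, it still converges, but every linear rule needs a polynomially larger block than clipped CUR in the worst case. With only two moments, no homogeneous method converges for all rankers.

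\paragraph{Limitations and open questions} Our results concern the worst-case $L_2$ error. In the examples that defeat linear rules, the large errors can occur on a small set of pairs, so these examples do not give a corresponding bound for the average hit rate. The lower bound $\gamma$ does not cover cores fitted to an entire finite catalog. The tuning in Theorem~\ref{thm:upper} uses $p$, $d$, and a bound on $\|R\|_p$, and the embeddings may have dimension $\ell$ rather than $d$. It would be interesting to attain the same rates without this knowledge, and to find the rates when supports are selected adaptively under a budget of calls.

\appendix

\section{Theoretical Analysis}

\subsection{A General Error Bound}\label{app:general}

\paragraph{Preliminaries}
We may assume that $L_2(I)$ and $L_2(Q)$ are separable, because $R$ is measurable with respect to a product of countably generated $\sigma$-algebras. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Let $Z_+$ denote the positive part of a compact self-adjoint operator $Z$. By the min-max principle and the triangle inequality, $Z\preceq\sum_jZ_j$ implies
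\begin{equation}\label{eq:sub}
\tr Z_+\le\sum_j\tr(Z_j)_+,\qquad \|Z_+\|_F\le\sum_j\|(Z_j)_+\|_F .
\end{equation}
For a Hilbert--Schmidt operator $F$ with singular values $s_1\ge s_2\ge\cdots$ and for $t>0$, put
\begin{equation}\label{eq:phi}
\Phi_F(t)=\sum_j\min(s_j^2,t)=\min_L\big(t\cdot\operatorname{rank}L+\|F-L\|_F^2\big).
\end{equation}
Let $T:L_2(Q)\to L_2(I)$ be the operator with kernel $R$, and write $\Phi=\Phi_T$. The function $\Phi$ is nondecreasing and tends to zero as $t\to0$. It satisfies $\Phi(2t)\le2\Phi(t)$ and $\Phi(t)\le e_d(R)+dt$. Define
\begin{align*}
M_r(b)&=\E_{i,q}\big[\,|R|^r\,\mathbf 1\{R^2>b\}\big],\\
a(k)&=\inf_{b>0}\big[\Phi(b/k)+M_2(b)\big],\\
v(k,k')&=\inf_{b>0,\ 2\le r\le4}\left[\Big(\frac bk\min\Big\{\Phi\Big(\frac bk\Big),\frac{k'b}{k}\Big\}\Big)^{1/2}+k^{2/r-1}M_r(b)^{2/r}\right].
\end{align*}
All our upper bounds follow from the next inequality.

\begin{theorem}\label{thm:general}
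Let $R\in L_2(I\times Q)$, $\lambda>0$, and $\theta=\lambda/(mn)$. Then CUR$_\lambda$ satisfies
\[
\Risk(R)\lesssim\Phi(\theta)+a(\ell)+\frac{v(m,n)\,v(n,m)}{\theta}.
\]
\end{theorem}

We need two auxiliary claims. The first bounds the part of a covariance that a sample fails to dominate.

\begin{claim}\label{cl:cov}
Let $x$ be a random vector in a separable Hilbert space with $\E\|x\|^2<\infty$. Let $K=\E\,x\otimes x$ have eigenvalues $\kappa_j$. Let $\hat K=\frac1k\sum_{j\le k}x_j\otimes x_j$ for independent copies $x_j$ of $x$, and let $N=(K-4\hat K)_+$. For $B>0$, put
\[
t=B/k,\qquad \varphi=\sum_j\min(\kappa_j,t),\qquad w_r=\E\big[\|x\|^r\,\mathbf 1\{\|x\|^2>B\}\big].
\]
Then, for $2\le r\le4$,
\[
\E\tr N\lesssim\varphi+w_2,\qquad \E\|N\|_F\lesssim\sqrt{t\varphi}+k^{2/r-1}w_r^{2/r}.
\]
\end{claim}

\begin{proof}
First suppose that $\|x\|^2\le B$. Let $D$ be the number of eigenvalues $\kappa_j\ge t$. Write $x=y+z$, where $y$ is the projection of $x$ onto the corresponding eigenvectors. Define $K_y,\hat K_y,K_z,\hat K_z$ in the same way as $K$ and $\hat K$. Then $K=K_y+K_z$ and $\varphi=tD+\tr K_z$. Since $y\otimes y\preceq2x\otimes x+2z\otimes z$,
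\begin{equation}\label{eq:split}
K-4\hat K\preceq(K_y-2\hat K_y)+K_z+4\hat K_z .
\end{equation}

The first term acts on a space of dimension $D$. For independent bounded random symmetric matrices $W_j$, Lemma~3.4 of \citet{tropp} states that
\[
\E\tr\exp\Big(\sum_jW_j\Big)\le\tr\exp\Big(\sum_j\log\E e^{W_j}\Big).
\]
Take the constant matrix $W_0=kK_y/(2B)$ and $W_j=-y_j\otimes y_j/B$ for $1\le j\le k$. We have $e^{-u}\le1-u/2$ on $[0,1]$ and $\log u\le u-1$. Hence $\log\E e^{W_j}\preceq\E e^{W_j}-\Id\preceq-K_y/(2B)$ for $j\ge1$, and
\[
\E\tr\exp\big((K_y-2\hat K_y)/(2t)\big)\le D .
\]
Both $u_+$ and $u_+^2$ are at most $e^u$, so
\[
\E\tr(K_y-2\hat K_y)_+\le2tD,\qquad \E\|(K_y-2\hat K_y)_+\|_F^2\le4t^2D .
\]
For the other terms of \eqref{eq:split}, we have $\E\tr\hat K_z=\tr K_z$, $\|K_z\|_F^2\le t\tr K_z$, and
\[
\E\|\hat K_z\|_F^2\le\|K_z\|_F^2+\E\|z\|^4/k\le2t\tr K_z .
\]
Now \eqref{eq:sub} gives $\E\tr N\lesssim\varphi$ and $\E\|N\|_F\lesssim\sqrt{t\varphi}$.

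In general, let $x'=x\,\mathbf 1\{\|x\|^2\le B\}$ and $x''=x-x'$. With the corresponding notation, $K-4\hat K=(K'-4\hat K')+(K''-4\hat K'')$. The bounded case applies to the first summand, and $K'\preceq K$. The second summand is at most $K''$, which has trace $w_2$. It is also at most $K''-\hat K''$. Symmetrization with random signs, followed by Jensen's inequality, gives
\[
\E\|K''-\hat K''\|_F\le\frac2k\,\E\Big(\sum_j\|x_j''\|^4\Big)^{1/2}
\le\frac2k\,\E\Big(\sum_j\|x_j''\|^r\Big)^{2/r}\le\frac2k\,(kw_r)^{2/r}.
\]
Another application of \eqref{eq:sub} finishes the proof.
\end{proof}

The second claim is a form of the factorization lemma of \citet{douglas}.

\begin{claim}\label{cl:factor}
Let $F$ and $\hat F$ be Hilbert--Schmidt operators with the same domain, and let $N=(F^*F-4\hat F^*\hat F)_+$. Then $F=P\hat F+X$, where $\|P\|\le2$ and $X^*X\preceq N$.
\end{claim}

\begin{proof}
For every $u$, we have $\|Fu\|^2\le\|2\hat Fu\|^2+\|N^{1/2}u\|^2$. Thus $(2\hat Fu,N^{1/2}u)\mapsto Fu$ is a well-defined linear contraction. Extend it by continuity, and by zero on the orthogonal complement of its domain. If $(Z_1,Z_2)$ is the extension, take $P=2Z_1$ and $X=Z_2N^{1/2}$.
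\end{proof}

We now prove Theorem~\ref{thm:general} in three steps.

\paragraph{Step 1: three factorizations}
Put $\hat A=A/\sqrt{mn}$ and $G=\pinv_\theta(\hat A)=\sqrt{mn}\,\pinv_\lambda(A)$. Define $T_I:L_2(Q)\to\R^m$ and $T_Q:\R^n\to L_2(I)$ by
\[
(T_Ig)_j=m^{-1/2}\langle R(i_j,\cdot),g\rangle,\qquad T_Qu=n^{-1/2}\sum_su_sR(\cdot,q_s).
\]
Then $\tilde R$ is the kernel of $T_QGT_I$. Apply Claim~\ref{cl:factor} to the pairs $(T,T_I)$, $(T_Q,\hat A)$, and $(T_I^*,\hat A^T)$, and call the positive parts $N_0,N_1,N_2$. After taking adjoints in the third case, we obtain
\[
T=P_0T_I+X_0,\qquad T_Q=P_1\hat A+X_1,\qquad T_I=\hat AP_2+X_2,
\]
where $\|P_j\|\le2$, $X_0^*X_0\preceq N_0$, $X_1^*X_1\preceq N_1$, and $X_2X_2^*\preceq N_2$.

The operators $P_0$ and $X_0$ depend only on $S_I$. The columns of $X_0'=T_Q-P_0\hat A$ are the columns of the kernel of $X_0$ at $q_1,\dots,q_n$, divided by $\sqrt n$. Therefore
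\begin{equation}\label{eq:x0}
\E\|X_0'\|_F^2=\E\|X_0\|_F^2\le\E\tr N_0 .
\end{equation}

\paragraph{Step 2: decomposition of the error}
Substituting the factorizations gives
\begin{align*}
T-T_QP_2&=X_0+P_0X_2-X_0'P_2,\\
T_QP_2-T_QGT_I&=P_1(\hat A-\hat AG\hat A)P_2-P_1\hat AGX_2+X_1(\Id-G\hat A)P_2-X_1GX_2 .
\end{align*}
The singular value decomposition of $\hat A$ shows that $\|\hat AG\|\le1$, $\|\Id-G\hat A\|\le1$, and $\|G\|^2\le1/(4\theta)$. Since $s\theta/(s^2+\theta)\le\min(s,\sqrt\theta)$, it also shows that $\|\hat A-\hat AG\hat A\|_F^2\le\Phi_{\hat A}(\theta)$. For the last term,
\[
\|X_1GX_2\|_F^2=\tr\big(X_1^*X_1\,GX_2X_2^*G^T\big)\le\|N_1\|_F\|N_2\|_F/(4\theta).
\]
Add the two identities and take expected norms. By \eqref{eq:x0} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:master}
\Risk(R)\lesssim\E\Phi_{\hat A}(\theta)+\sum_{j=0}^2\E\tr N_j+\frac{\E\|N_1\|_F\cdot\E\|N_2\|_F}{\theta}.
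\end{equation}

\paragraph{Step 3: bounding the expectations}
Sampling the rows or columns of a kernel does not increase its rank. With our normalization, it also preserves the squared Hilbert--Schmidt norm in expectation. Apply these facts to a minimizer $L$ in \eqref{eq:phi} and to $T-L$. It follows that $\E\Phi_F(t)\le\Phi(t)$ for $F\in\{T_I,T_Q,\hat A\}$.

Each $N_j$ has the form considered in Claim~\ref{cl:cov}:
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & Conditioned on & Vector $x$ & $k$ & $\varphi$\\
\midrule
$N_0$ & nothing & $R(i,\cdot)\in L_2(Q)$ & $m$ & $\Phi(t)$\\
$N_1$ & $S_Q$ & $R(i,S_Q)/\sqrt n\in\R^n$ & $m$ & $\Phi_{T_Q}(t)\le nt$\\
$N_2$ & $S_I$ & $R(S_I,q)/\sqrt m\in\R^m$ & $n$ & $\Phi_{T_I}(t)\le mt$\\
\bottomrule
\end{tabular}
\end{center}
Take $B=2b$. For $2\le r\le4$, we have $\|x\|^r\mathbf 1\{\|x\|^2>2b\}\le4(\|x\|^2-b)_+^{r/2}$. The right-hand side is convex in $\|x\|^2$, and in each case $\|x\|^2$ is an average of values of $R^2$. Jensen's inequality thus gives $\E w_r\le4M_r(b)$.

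Apply Claim~\ref{cl:cov} conditionally, then average, using the concavity of $u^{1/2}$ and $u^{2/r}$. The operators $N_j$ do not depend on $b$ or $r$, so we may optimize each bound separately. As $a$ is nonincreasing, we obtain
\[
\E\tr N_j\lesssim a(\ell),\qquad \E\|N_1\|_F\lesssim v(m,n),\qquad \E\|N_2\|_F\lesssim v(n,m).
\]
Together with \eqref{eq:master}, this proves Theorem~\ref{thm:general}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $e_d=e_d(R)$, and note that $db/\ell=\rho$. For $r\le p<\infty$, we have $M_r(b)\le b^{(r-p)/2}$. Thus $M_2(b)\le\rho$, and $M_4(b)\le b\rho$ if $p\ge4$. For $p=\infty$, both quantities vanish. Consequently,
\[
\Phi(b/\ell)\le e_d+\rho,\qquad a(\ell)\le e_d+2\rho .
\]

\paragraph{Part (a), $p\ge4$}
Taking $r=4$ gives $v(k,k')^2\lesssim(b/k)(e_d+\rho)$ for every $k\ge\ell$. Here $\theta=b/\sqrt{mn}\le b/\ell$, so each term in Theorem~\ref{thm:general} is $\lesssim e_d+\rho$.

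\paragraph{Part (a), $p<4$}
In the definition of $v$, take $r=p$ and let the truncation level tend to zero. This gives $v(k,k')\le k^{2/p-1}$. Here $\theta=\gamma/d$, so $\Phi(\theta)\le e_d+\gamma$ and
\[
v(m,n)\,v(n,m)/\theta\le(mn)^{2/p-1}d/\gamma=\gamma .
\]

\paragraph{Part (b)}
For the moment, let $R\in L_2$ and $b>0$ be arbitrary. Let $R^b$ be the clipped ranker, and let $\Phi^b$ be its function \eqref{eq:phi}. Then $\|R-R^b\|_2^2\le M_2(b)$, and \eqref{eq:phi} gives $\Phi^b(t)\le2\Phi(t)+2M_2(b)$.

Clipped CUR is CUR$_\lambda$ applied to $R^b$ with $\theta=b/\sqrt{mn}\le b/\ell$. The tail moments of $R^b$ at level $b$ vanish. Hence, for $R^b$, we have $a(\ell)\le\Phi^b(b/\ell)$ and $v(k,k')^2\le(b/k)\Phi^b(b/\ell)$ for $k\ge\ell$. Theorem~\ref{thm:general} and the triangle inequality show that clipped CUR satisfies
\begin{equation}\label{eq:clip}
\Risk(R)\lesssim\Phi(b/\ell)+M_2(b).
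\end{equation}
Under the assumptions of the theorem, the right-hand side is at most $e_d+2\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bounds follow from Theorem~\ref{thm:upper} and from the fact that the zero core has risk at most one. We prove the lower bounds.

\paragraph{All rules}
By symmetry, assume that $m\le n$. Take disjoint intervals $I_1,\dots,I_d$ of length $1/(2m)$. Let $h_1,\dots,h_d:[0,1]\to\{\pm1\}$ be the first $d$ Rademacher functions, which are independent uniform signs. Put $\alpha=(2m/d)^{1/p}$. Set $R(i,q)=\alpha h_j(q)$ for $i\in I_j$, and $R=0$ elsewhere. Then $R\in\mathcal R_{p,d}$.

Fix the supports and the maps $f_I,f_Q$. If $I_j$ contains no support item, then $h_j(q)$ is independent of $R(S_I,q)$ for a uniform $q$. For fixed $i$, the prediction is a function of $R(S_I,q)$. Hence $\E_q(\tilde R(i,q)-R(i,q))^2\ge\alpha^2$ for all $i\in I_j$.

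Let $Z$ be the fraction of the intervals that contain no support item. Then $\E\sqrt Z\ge\E Z\ge1/2$, and
\[
\Risk(R)\ge\frac{\alpha^2d}{2m}\big(\E\sqrt Z\big)^2\ge\rho/8 .
\]

\paragraph{Linear rules: the construction}
If $d=1$, then $\gamma\le\rho$ and nothing remains to be proved. Otherwise, let $k$ be the largest power of $4$ with $k\le d-1$, so that $k\ge d/4$.

The symmetric $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere has eigenvalues $\pm2$. The four Walsh vectors in $\{\pm1\}^4$ form an orthogonal eigenbasis for it. A tensor power gives a symmetric matrix $H\in\{\pm1\}^{k\times k}$ and orthogonal vectors $w_1,\dots,w_k\in\{\pm1\}^k$ such that
\[
Hw_j=\epsilon_j\sqrt k\,w_j,\qquad \epsilon_j\in\{\pm1\}.
\]
For $k=1$, we take $H=w_1=(1)$.

On both axes, split $[0,1/2)$ into $k$ equal \emph{common} cells. In $[1/2,1]$, choose a \emph{rare} item cell of length $1/(8m)$ and a rare query cell of length $1/(8n)$. Put
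\[
\alpha=m^{1/p},\qquad\beta=n^{1/p},\qquad\sigma=\min(1,\gamma/8)^{1/2}.
\]
For $1\le j\le k$, let $R_j$ be the step function whose values on products of cells form the matrix
\[
\begin{pmatrix}\sigma H&\beta w_j\\ \alpha w_j^T&0\end{pmatrix},
\]
and which vanishes elsewhere. The last row and column correspond to the rare cells. The rank of $R_j$ is at most $k+1\le d$. For $p<\infty$, we have $\|R_j\|_p^p\le\frac14+\frac1{16}+\frac1{16}$. For $p=\infty$, we have $|R_j|\le1$. Thus $R_j\in\mathcal R_{p,d}$.

\paragraph{Linear rules: the two errors}
With probability at least $3/4$, no support element falls in its rare cell. On this event, all the rankers $R_j$ give the same observations. Using the same private randomness, the rule returns the same core $U$ for all of them.

Define $V\in\R^{k\times k}$ by letting $V_{cc'}$ be the sum of the entries $U_{st}$ with $q_s$ in common cell $c$ and $i_t$ in common cell $c'$. Under $R_j$, the predictions on the common cells form the matrix $\sigma^2HVH$. The prediction on the product of the rare cells is $\alpha\beta\,w_j^TVw_j$. Put
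\[
z_j=\epsilon_j\,\sigma\,w_j^TVw_j/\sqrt k .
\]
In the orthonormal basis $(w_h/\sqrt k)_h$, the matrix $\sigma H-\sigma^2HVH$ has diagonal entries $\epsilon_h\sigma\sqrt k\,(1-z_h)$. The common cells therefore give, for every $j$,
\begin{equation}\label{eq:common}
\|\tilde R_j-R_j\|_2\ge\frac1{2k}\|\sigma H-\sigma^2HVH\|_F\ge\frac\sigma2\cdot\frac1k\sum_{h=1}^k|1-z_h| .
\end{equation}
The product of the rare cells has measure $1/(64mn)$ and gives
\begin{equation}\label{eq:rare}
\|\tilde R_j-R_j\|_2\ge\frac{\alpha\beta\sqrt k}{8\sigma\sqrt{mn}}\,|z_j|\ge\frac{\gamma}{16\sigma}\,|z_j|\ge\frac\sigma2\,|z_j| .
\end{equation}
Add \eqref{eq:common} and \eqref{eq:rare}, average over $j$, and use $|1-z|+|z|\ge1$. We find that $\frac1k\sum_j\|\tilde R_j-R_j\|_2\ge\sigma/4$ on our event. Hence some $R_j$ has risk at least $(3\sigma/16)^2\gtrsim\min(1,\gamma)$. Combining this with the bound $\rho/8$ proves the theorem. \qed

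\begin{proof}[Proof of Corollary~\ref{cor:calls}]
If $\ell<d$, the subclass $\mathcal R_{p,\ell}$ forces risk at least $1/8$. So $\ell\ge d$ and $mn\ge d^2$ are necessary. A linear rule also needs $\gamma\lesssim\varepsilon$, which means that $mn=\Omega(d^{p/(p-2)})$. Theorem~\ref{thm:upper} with $m=n$ gives the matching upper bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

We omit the index $\nu$ where possible.

\paragraph{Sufficiency}
Fix a nonzero $R\in L_p$. Since $\theta\to0$, we have $\Phi(\theta)\to0$. Letting first $\ell$ and then $b$ tend to infinity shows that $a(\ell)\to0$. By Theorem~\ref{thm:general}, it remains to prove that
\begin{equation}\label{eq:goal}
mn\,v(m,n)\,v(n,m)=o(\Lambda_p(m,n)).
\end{equation}
Let $r=\min(p,4)$. For every $b>0$,
\[
k^{1-2/r}\,v(k,k')\le\big(b\,\Phi(b/k)\big)^{1/2}+M_r(b)^{2/r}.
\]
Letting first $k$ and then $b$ tend to infinity gives $v(k,k')=o(k^{2/r-1})$, uniformly in $k'$. This proves \eqref{eq:goal} for $p\le4$.

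For $p>4$, assume by symmetry that $m\le n$. We have just shown that $v(m,n)=o(m^{-1/2})$. To bound $v(n,m)$, take $r=4$ and $b=\|R\|_p^2\,(n/m)^{2/p}$. Then $M_4(b)\le\|R\|_p^4\,(n/m)^{4/p-1}$, so
\[
v(n,m)\le\frac{\sqrt m\,b}{n}+\Big(\frac{M_4(b)}n\Big)^{1/2}\le2\|R\|_p^2\;m^{1/2-2/p}\,n^{2/p-1}.
\]
Since $\Lambda_p=m^{1-2/p}n^{2/p}$, we again obtain \eqref{eq:goal}.

\paragraph{Necessity of the first condition}
For $R\equiv1$, the prediction is the constant $mn/(mn+\lambda)$. It tends to one only if $\lambda/(mn)\to0$.

\paragraph{Necessity of the second condition}
We first construct a small block on which CUR$_\lambda$ fails at one sample size.

\begin{claim}\label{cl:block}
For every $\delta\in(0,1]$, there are $c_\delta>0$ and $\ell_\delta$ with the following property. Let $J\subset[0,1]$ be an open interval of length $\delta$, let $\ell\ge\ell_\delta$, and let $0<\lambda'\le c_\delta\Lambda_p(m,n)$. Then there is a continuous ranker $R$, vanishing outside $J\times J$, with $\|R\|_p\le\delta$ and such that, with probability at least $1-\delta$, CUR$_\lambda$ satisfies
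\[
\int_{J\times J}(\tilde R-R)^2\ge c_\delta\,\Lambda_p(m,n)/\lambda'\qquad\text{for all }\lambda\in[0,\lambda'] .
\]
\end{claim}

\begin{proof}
\emph{Step 1: the step function.}
Put $\eta=\delta/9$ and $\ell_\delta=8/(\eta\delta)$. Let $k=1$ if $p\le4$. If $p>4$, let $k$ be the largest power of $2$ not exceeding $\ell/\ell_\delta$. Let $H\in\{\pm1\}^{k\times k}$ be a Hadamard matrix, so that $HH^T=k\,\Id$.

On both axes, split the left half of $J$ into $k$ equal common cells. In the right half, choose $k$ disjoint rare item cells of length $\eta/m$ and $k$ disjoint rare query cells of length $\eta/n$. On average, a common cell contains $\mu=m\delta/(2k)$ support items and $\mu'=n\delta/(2k)$ support queries. Both numbers are at least $4/\eta$. Consider the step function with the matrix of values
\[
W=\begin{pmatrix}\sigma H&\beta H\\ \alpha H&0\end{pmatrix},\qquad
\alpha=\frac\delta3\Big(\frac mk\Big)^{1/p},\quad
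\beta=\frac\delta3\Big(\frac nk\Big)^{1/p},\quad
\sigma=\Big(\frac{\lambda'}{k\mu\mu'}\Big)^{1/2},
\]
where the common cells are listed first. Each off-diagonal block has $L_p$ norm at most $\delta/3$. Since $k\Lambda_p\le mn$, we have $\sigma^2=4k\lambda'/(\delta^2mn)\le4c_\delta/\delta^2$. So the total norm is at most $\delta$ whenever $c_\delta\le\delta^4/36$.

\emph{Step 2: dependence on the sample.}
Let $\lambda>0$. Let $E_I\in\{0,1\}^{m\times2k}$ and $E_Q\in\{0,1\}^{n\times2k}$ record the cells of the support elements, with zero rows for elements outside all cells. Then $A=E_IWE_Q^T$. The diagonal matrices $D_I=E_I^TE_I$ and $D_Q=E_Q^TE_Q$ contain the cell counts. The matrix of predictions is
\begin{equation}\label{eq:counts}
\tilde W=WE_Q^T\,\pinv_\lambda(E_IWE_Q^T)\,E_IW=W-\lambda W\big(D_QW^TD_IW+\lambda\,\Id\big)^{-1}.
\end{equation}
The second equality uses $E_Q^T(E_QZE_Q^T+\lambda\Id)^{-1}=(D_QZ+\lambda\Id)^{-1}E_Q^T$ with $Z=W^TD_IW$. It holds for arbitrary real matrices $E_I,E_Q$ with Gram matrices $D_I,D_Q$. By \eqref{eq:counts}, changing one count to another nonnegative number changes $\tilde W$ by a matrix of rank at most one.

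Call a rare cell \emph{bad} if its count is nonzero. Call a common cell bad if its count differs from its mean by more than half of the mean. By the union bound and Chebyshev's inequality, each of the $4k$ cells is bad with probability at most $\eta$. By Markov's inequality, with probability at least $1-8\eta$ there are at most $k/2$ bad cells. We work on this event.

\emph{Step 3: the error.}
Replace the count of each bad rare cell by zero, and that of each bad common cell by its mean. Let $C_I,C_Q$ be the $k\times k$ diagonal matrices of the resulting common counts. Apply \eqref{eq:counts} with the square roots of the modified count matrices in place of $E_I,E_Q$. The lower right block of the modified prediction equals
\[
\alpha\beta\,H\,C_Q^{1/2}\;\pinv_\lambda\big(\sigma C_I^{1/2}HC_Q^{1/2}\big)\;C_I^{1/2}H .
\]
Every singular value $s$ of $\sigma C_I^{1/2}HC_Q^{1/2}$ lies in $[\frac12\sqrt{\lambda'},\frac32\sqrt{\lambda'}]$. For $\lambda\le\lambda'$, this gives $s/(s^2+\lambda)\ge2/(5\sqrt{\lambda'})$. Thus all $k$ singular values of the displayed block are at least
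\[
\alpha\beta\,k\cdot\frac{\sqrt{\mu\mu'}}2\cdot\frac2{5\sqrt{\lambda'}}=\frac{\alpha\beta\,\delta\sqrt{mn}}{10\sqrt{\lambda'}} .
\]
The actual block differs from it by a matrix of rank at most $k/2$, so it has at least $k/2$ singular values this large. The true scores on this block are zero, and each product of rare cells has measure $\eta^2/(mn)$. The squared error on the block is therefore at least
\[
\frac{\eta^2\delta^2\,k\alpha^2\beta^2}{200\,\lambda'}
=\frac{\eta^2\delta^2(\delta/3)^4}{200}\cdot\frac{(mn)^{2/p}k^{1-4/p}}{\lambda'} .
\]
By the choice of $k$, we have $(mn)^{2/p}k^{1-4/p}\ge\Lambda_p/(2\ell_\delta)$. The bound holds for all $\lambda\in(0,\lambda']$ on the same event, so it extends to $\lambda=0$ by taking the limit.

\emph{Step 4: continuity.}
Multiply the step function by $g_I(i)g_Q(q)$, where $g_I,g_Q:[0,1]\to[0,1]$ are continuous and vanish outside the interiors of the cells. Choose each of them equal to one on the cells, except on a set of length at most $\eta/(m+n)$ that covers at most half of any cell. This does not increase the $L_p$ norm.

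With probability at least $1-\eta$, no support element falls in the exceptional sets. In that case, $A$ is unchanged and the prediction is multiplied by $g_I(i)g_Q(q)$. The squared error on the rare block then decreases by a factor of at most four. The total failure probability is at most $9\eta=\delta$, and the claim holds for sufficiently small $c_\delta$.
\end{proof}

Now suppose that $\liminf\lambda_\nu/\Lambda_p(m_\nu,n_\nu)=0$. For $j\ge1$, put $\delta_j=2^{-j}$ and $J_j=(2^{-j},2^{1-j})$. Choose increasing indices $\nu_j$ at which $\ell\ge\ell_{\delta_j}$ and $\lambda\le c_{\delta_j}\Lambda_p/j$. Let $R_j$ be given by Claim~\ref{cl:block} on $J_j$, with $\lambda'=c_{\delta_j}\Lambda_p/j$. Put $R=\sum_jR_j$. Then $\|R\|_p\le1$. For $p=\infty$, the series converges uniformly, so $R$ is continuous.

After reordering the supports, the support block of $R$ is block diagonal, and so is its regularized inverse. Hence the CUR approximations of $R$ and $R_j$ coincide on $J_j\times J_j$. At the index $\nu_j$, the squared error is at least $j$ with probability at least $1-2^{-j}$. \qed

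\subsection{Proof of Theorem~\ref{thm:endpoint}}\label{app:endpoint}

The statement about clipped CUR follows from \eqref{eq:clip}. For the other statement, suppose that a sequence of homogeneous procedures, indexed by $\nu$, converges in probability for every square-integrable ranker.

We construct step functions $R_j$ and nested intervals $V_j$ such that $R_j(i,q)=0$ whenever $i\in V_j$ or $q\in V_j$. All intervals are half-open. Start with $R_0=0$, $V_0=[0,1)$, and $\nu_0=0$, and repeat Steps 1 and 2 for $j=1,2,\dots$

\paragraph{Step 1: a weak visible block}
Let $C_j$ be the left half of $V_{j-1}$. Put $\sigma_j=8^{-j}$ and $R_j'=R_{j-1}+\sigma_j\mathbf 1_{C_j\times C_j}$. Under $R_j'$, every item of $C_j$ has the relevance vector $\sigma_jx$, where $x$ indicates the support queries lying in $C_j$. Similarly, every query of $C_j$ has the relevance vector $\sigma_jy$, where $y$ indicates the support items lying in $C_j$. The prediction on $C_j\times C_j$ is therefore the constant
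\[
u=\langle f_I(\sigma_jx),f_Q(\sigma_jy)\rangle .
\]
By the assumed convergence, there is $\nu_j>\nu_{j-1}$ such that procedure $\nu_j$, run on $R_j'$, gives $u\ge\sigma_j/2$ with probability at least $1-2^{-j}$.

\paragraph{Step 2: a strong hidden block}
Say that this run \emph{touches} a point of $[0,1]$ if the point is a coordinate of a call or a support element. Choose $N$ such that more than $N$ points are touched with probability at most $2^{-j-1}$. Split $V_{j-1}\setminus C_j$ into $2^{j+1}N$ equal intervals. By averaging, one of them, say $B_j$, contains a touched point with probability at most $2^{-j}$. Split $B_j$ into halves $D_j$ and $V_j$, and set
\[
R_j=R_j'+\alpha_j\big(\mathbf 1_{D_j\times C_j}+\mathbf 1_{C_j\times D_j}\big),\qquad \alpha_j=2^{-j}|D_j|^{-1/2}.
\]

\paragraph{Step 3: the limit}
The increments $R_j-R_{j-1}$ are nonzero on disjoint sets and have $L_2$ norms at most $8^{-j}+2^{-j}$. Thus $R=\lim_jR_j$ exists pointwise and lies in $L_2$. It agrees with $R_j'$ at every pair with both coordinates outside $B_j$.

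Run procedure $\nu_j$ on $R$ and on $R_j'$ with the same randomness. With probability at least $1-2^{1-j}$, the run on $R_j'$ touches no point of $B_j$ and gives $u\ge\sigma_j/2$. On this event, the two runs return the same supports and maps. Under $R$, the items of $D_j$ have the relevance vector $\alpha_jx$, and the queries of $D_j$ have the relevance vector $\alpha_jy$. By homogeneity, the prediction on $D_j\times D_j$ equals $(\alpha_j/\sigma_j)^2u$, while $R=0$ there. Hence
\[
\|\tilde R-R\|_2\ge\frac{\alpha_j^2\,|D_j|}{2\sigma_j}=2^{j-1}
\]
with probability at least $1-2^{1-j}$. This contradicts convergence for $R$. \qed

\end{document}
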